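\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde O}

\title{Randomized Links: an efficient algorithm with optimal mean and tail regret for Nonparametric Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic contextual bandits against a policy class whose entropy at scale $u$ is $O(u^{-p})$ with $p>1$. Generalized Policy Elimination (GPE) has regret $\tO(T^{1-1/(2p)})$ in this range. For every $\kappa$ between $\frac12\vee(1-\frac1p)$ and $\frac p{p+1}$, we give an oracle-efficient algorithm with expected regret $\tO(T^\kappa)$ and, simultaneously, regret $\tO(T^{1-\kappa/p})$ at every fixed confidence level. The smallest $\kappa$ is the full-information exponent. No algorithm improves on this trade-off, and for $p\le2$ our tail bound is optimal at all confidence levels, up to logarithmic factors.

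Our oracle passes the policies through a nonlinear link. Some change of oracle is necessary: with polynomially many calls to the oracles of GPE, the best exponent of the expected regret is exactly $p/(p+1)$. For H\"older policies with two actions, our oracle reduces to a minimum cut.
\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action only. Its regret is its shortfall relative to the best policy of a class $\F$. Suppose that the supremum norm entropy of $\F$ at scale $u$ is $O(u^{-p})$. If all rewards were observed, the optimal regret after $T$ rounds would be $T^{\frac12\vee(1-\frac1p)}$, up to logarithmic factors.

Under bandit feedback, the main theorem of Bibaut, Chambaz and van der Laan \cite{gpe} bounds the regret of the oracle-efficient GPE algorithm, with high probability, by $\tO(\sqrt T)$ for $p<1$ and by $\tO(T^{1-1/(2p)})$ for $p>1$. They conjecture that optimality can be extended to $p>1$. We show that an efficient algorithm can reach the full-information rate in expectation, and we determine what this requires of the tail of the regret and of the oracle. Table~\ref{tab} lists the exponents.

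\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & Expectation & Fixed confidence level & Oracle-efficient\\
\hline
GPE \cite{gpe} & $1-\frac1{2p}$ & $1-\frac1{2p}$ & yes\\
$\varepsilon$-greedy \cite{gpe} & $\frac23\vee\frac p{p+1}$ & $\frac23\vee\frac p{p+1}$ & yes\\
Foster and Krishnamurthy \cite{fk} & $\frac{p+2}{p+4}\vee\frac p{p+1}$ & -- & for $p\ge2$\\
Theorem~\ref{thm:main}, smallest $\kappa$ & $\frac12\vee(1-\frac1p)$ & at most $1-\frac1{2p}$ & yes (linked oracle)\\
Theorem~\ref{thm:main}, any $\kappa$ & $\kappa$ & $1-\frac\kappa p$ & yes (linked oracle)\\
\hline
\end{tabular}
\caption{Regret exponents for $p>1$. The last row is optimal by Theorem~\ref{thm:frontier}.}
\label{tab}
\end{table}

\subsection{Previous work}

\paragraph{Nonparametric classes.} The closest works are \cite{gpe} and \cite{fk}; the latter improved the bandit rates of \cite{cb}. Eldowa and Gaillard \cite{eg} recover full-information rates in some regimes under two-point feedback. Girard et al.\ \cite{girard} combine pessimism with self-normalized chaining to obtain fast rates, assuming an error bound condition and an entropy bound on the logarithms of the policies. We make neither assumption.

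\paragraph{Oracle-efficient algorithms.} Finite classes are treated in \cite{dudik,agarwal}, and more recently in \cite{bh} for adversarial losses and in \cite{marinov} for first-order bounds. The last paper also transforms action probabilities by a smooth link, there to suppress rare actions. Lower bounds for learners restricted to an optimization oracle were proved for adversarial online learning in \cite{hk}.

\paragraph{Trade-offs.} Expected regret is known to conflict with light tails in multi-armed bandits \cite{fg,szz}. The conflict found here is caused by the size of the class, and it already affects the median. Our first lower bound is close in spirit to the model selection lower bound of \cite{mz}.

\paragraph{Borrowed techniques.} Our exploration step adapts the log-barrier descent of \cite{agarwal}. Pessimistic penalties that are linear in the policy appear in \cite{wks}. The reverse martingale argument comes from \cite{adenali}. The use of a square-root scale has precedents in \cite{sst,jpr}, and drawing one level of a decomposition at random is the idea behind randomized multilevel estimation \cite{rg}.

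\subsection{Our contributions}

\paragraph{Primary contribution.} Theorem~\ref{thm:main} controls the mean and all quantiles of the regret of a single oracle-efficient algorithm, and Theorem~\ref{thm:frontier} shows that the resulting trade-off is optimal. The main tool is a family of maps of the simplex that average to the identity and have Lipschitz square roots.

\paragraph{Comparison to previous work.} For every $p>1$, the exponent $\frac12\vee(1-\frac1p)$ is smaller than all earlier exponents in Table~\ref{tab}. For $1<p\le2$, we lower the expected regret to $\tO(\sqrt T)$ while keeping the exponent of GPE at each fixed confidence level. That exponent turns out to be the best one compatible with expected regret $\tO(\sqrt T)$. Every $\kappa>1/2$ improves both exponents of GPE. We do not need $\F$ to be convex, and the confidence level is not an input.

\paragraph{Secondary contribution.} Theorem~\ref{thm:oracle} shows that no efficient algorithm built on the oracles of \cite{gpe} reaches the full-information rate, for any $p>1$. If the conjecture of \cite{gpe} is read as asking for that rate, it is thus false with their oracles and true, in expectation, with ours.

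\subsection{Setting}

Contexts $W_t\in[0,1]^d$ are i.i.d.\ with an unknown law. Given the past, $W_t$ and the action $A_t\in[K]$, $K\ge2$, the reward $Y_t\in[0,1]$ follows a fixed conditional law with mean $r(A_t,W_t)$. A policy $h$ assigns to each $w$ a vector $h(\cdot,w)$ in the simplex $\Delta(K)$. Write
\[
\langle h,r\rangle(w)=\sum_a h(a,w)r(a,w),\qquad \V(h)=E\langle h,r\rangle(W_1),\qquad \Reg_T(h)=\sum_{t\le T}(\V(h)-Y_t).
\]
As in \cite{gpe}, $f^*$ maximizes $\V$ over $\F$, the regret is $\Reg_T=\Reg_T(f^*)$, and suprema are assumed measurable. Symbols $C_p,c_p,T_p$ denote positive constants that depend only on $p$ and may change between occurrences.

\begin{assumption}\label{as}
There are known $c\ge1$ and $p\ge1$ such that the following holds almost surely for every $n$. For each $u\in(0,1]$, some subset of $\F$ of size at most $\exp(cu^{-p})$ approximates every member of $\F$ to within $u$ on $[K]\times\{W_1,\dots,W_n\}$.
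\end{assumption}

This is the entropy condition of \cite{gpe}, required only on the sample. Asking for centers in $\F$ changes $c$ by a factor of at most $2^p$.

\section{Randomized Links}

The difficulty comes from policies that play a risky action with a small probability $s$. Imitating them yields few observations of that action. In expectation, however, playing the action at rate $s$ in every run is the same as playing it at a constant rate in a fraction of order $s$ of the runs, and in those runs there is much more data. The following maps perform this exchange at all scales.

For $s\in(0,1)$ and $y\in\Delta(K)$, let $\vartheta>0$ be the unique solution of $\sum_a\vartheta y_a/(\vartheta+y_a)=s$. Define the \emph{link} $\Phi_s:\Delta(K)\to\Delta(K)$ by
\[
\Phi_s(y)_a=\frac{v_a^2}{\|v\|_2^2},\qquad v_a=\frac{y_a}{\vartheta+y_a}.
\]

\begin{lemma}\label{lem:link}
For all $y,y'\in\Delta(K)$,
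\[
\int_0^1\Phi_s(y)\,ds=y,\qquad \Big\|\sqrt{\Phi_s(y)}-\sqrt{\Phi_s(y')}\Big\|_2\le\frac{3K}s\|y-y'\|_\infty .
\]
\end{lemma}

The algorithm draws $S$ uniformly on $(0,1)$, once. It then competes with the disjoint union $\G$ of
\[
\G_1=\F\qquad\text{and}\qquad\G_2=\{\Phi_S\circ f:f\in\F\}.
\]
The first class governs the tail of the regret and the second its mean.

\paragraph{Tuning.} Fix $\kappa\in[\frac12\vee(1-\frac1p),\frac p{p+1}]$ and put
\[
\beta=(p-1)\wedge1,\qquad\rho_n=n^{\kappa-1},\qquad b_n(s)=\rho_n^{-p}\min\{1,(\rho_n/s)^\beta\}.
\]
The function $b_n(s)$ is nondecreasing in $n$ and nonincreasing in $s$. The lower bound on $\kappa$ gives $p(1-\kappa)\le1$ and $(p-\beta)(1-\kappa)\le\kappa$. Hence, for $s\le1$,
\begin{equation}\label{eq:b}
b_n(s)\le n\qquad\text{and}\qquad b_n(s)\le n^\kappa s^{-\beta}\le n^\kappa/s.
\end{equation}
Epoch $m\ge0$ consists of the $n=2^m$ rounds starting at time $2^m$. Within an epoch we number the rounds $i=1,\dots,n$. Its exploration budget, probability floor and penalty are
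\[
B_m=n^\kappa\vee b_n(S)\in[\sqrt n,n],\qquad\mu_m=\frac{B_m}{2Kn},\qquad\Lambda_m(h)=300cK^2(6K)^p(m+1)^2\,n\,\omega_m(h),
\]
where $\omega_m=B_m^{-1/p}$ on $\G_1$ and $\omega_m=(\rho_n/S)\vee(\rho_n/S)^p$ on $\G_2$.

\paragraph{Estimates.} Let $g_i$ be the policy played in round $i$ of epoch $m$. Define
\begin{gather*}
U_m(h)=\sum_{i\le n}\sum_a\frac{h(a,W_i)}{g_i(a,W_i)},\qquad\widehat U_m(h)=\sum_{i\le n}\frac{h(A_i,W_i)}{g_i(A_i,W_i)^2},\\
\underline\V_m(h)=\frac1n\Big[\sum_{i\le n}\frac{Y_ih(A_i,W_i)}{g_i(A_i,W_i)}-\mu_m(U_m+\widehat U_m)(h)-\Lambda_m(h)\Big],\qquad\underline\V_{-1}=0.
\end{gather*}
The score and the empirical importance sampling ratio used in round $i$ are
\[
L_i(h)=\underline\V_{m-1}(h)-\frac{\Lambda_m(h)}i,\qquad I_i(h,g)=\frac1i\sum_{l\le i}\sum_a\frac{h(a,W_l)}{g(a,W_l)}.
\]
The ratio includes the current context. For a finitely supported distribution $Q$ on $\G$, let $L_i(Q)=\int L_i\,dQ$ and $g_Q=\mu_m+(1-K\mu_m)\int h\,dQ(h)$.

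\begin{algorithm}[H]
\caption{Randomized Links}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $\F$, $c$, $p$, $\kappa$. Draw $S$ uniformly on $(0,1)$.
\For{epochs $m=0,1,\dots$ and rounds $i=1,\dots,2^m$}
\State Observe $W_i$. Use Lemma~\ref{lem:search} to find $Q_i$ such that, for all $h\in\G$,
\begin{equation}\label{eq:design}
L_i(h)+24\mu_mI_i(h,g_{Q_i})\le L_i(Q_i)+145K\mu_m .
\end{equation}
\State Set $g_i=g_{Q_i}$, draw $A_i\sim g_i(\cdot,W_i)$ and observe $Y_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{theorem}[Mean and tail of the regret]\label{thm:main}
Under Assumption~\ref{as}, Algorithm~\ref{alg} satisfies both bounds below, with $C=C_p\,c\,K^{p+2}$.
\begin{enumerate}
\item For all $T\ge1$, $\;E[\Reg_T]\le C\,T^\kappa\log^5(2T)$.
\item For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, for all $T\ge1$,
\[
\Reg_T\le C\big(T^{1-\kappa/p}+b_T(\epsilon)\big)\log^4(2T/\epsilon).
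\]
\end{enumerate}
\end{theorem}

Since $b_T(\epsilon)\le\epsilon^{-\beta}T^\kappa$ and $\kappa\le1-\kappa/p$, the exponent at fixed $\epsilon$ is $1-\kappa/p$. Both terms are also at most $T^{p(1-\kappa)}$, whatever $\epsilon$ is. So for $\kappa>1-\frac1p+\frac1{2p^2}$, a nonempty range whenever $p>1$, the exponent of GPE is improved with only logarithmic dependence on $\epsilon$.

The proof, in Appendix~\ref{app:regret}, has three steps.
\begin{enumerate}
\item The estimate $\underline\V_m$ is a lower confidence bound, uniformly over $\G$. On $\G_2$ we chain square roots, so an increment at scale $u$ has variance proportional to $u^2$, as opposed to $u$ on $\G_1$.
\item For a fixed comparator, the ratio term in \eqref{eq:design} pays for the pessimism of the next epoch. These terms telescope.
\item The comparator $f^*$ gives the tail bound. The comparator $\Phi_S\circ f^*$ gives regret $\tO(T^\kappa/S)$, and its mean value is $\V(f^*)$.
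\end{enumerate}

\subsection{Efficient search for the exploration policy}

\begin{definition}[Linked cost-sensitive classification oracle]
The oracle is a deterministic routine. It receives a map $\Phi$, either the identity or some $\Phi_s$, together with contexts $w_l$, costs $C(a,l)\ge0$ and a tolerance. It returns $f\in\F$ minimizing $\sum_{a,l}C(a,l)(\Phi\circ f)(a,w_l)$ up to that additive tolerance.
\end{definition}

Unlike the oracles of \cite{gpe}, this one takes no constraints, but its objective need not be convex in $f$.

\begin{lemma}\label{lem:search}
At time $t$, a solution of \eqref{eq:design} can be found with $O(K\sqrt t\log(Kt))$ oracle calls of tolerance $K\mu_m$. Given $S$ and the earlier epochs, this solution is a symmetric function of $W_1,\dots,W_i$.
\end{lemma}

\section{Lower bounds}

Both results use two actions and binary rewards, and their classes satisfy Assumption~\ref{as} in the supremum norm.

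\begin{theorem}[Optimality of the trade-off]\label{thm:frontier}
Let $p>1$, $T\ge T_p$, $\sqrt T\le R\le T^{p/(p+1)}$ and $0<\epsilon\le1/2$. There are a context distribution and a class with $c=C_p$ for which the following holds. If a learner has $E[\Reg_T]\le R$ under all reward distributions, then under some reward distribution, with probability at least $\epsilon$,
\[
\Reg_T\ge\max\Big\{TR^{-1/p},\ \frac TR\Big(\frac1\epsilon\wedge\frac TR\Big)^{p-1}\Big\}.
\]
\end{theorem}

For $R=T^\kappa$ the first term is $T^{1-\kappa/p}$. The second equals $b_T(\epsilon)$ if $p\le2$ or $\epsilon\le\rho_T$. Up to logarithmic factors, Theorem~\ref{thm:main} is therefore tight at all these confidence levels when $p\le2$. When $p>2$ it is tight for fixed $\epsilon$ and for $\epsilon\le\rho_T$. The end of Appendix~\ref{app:frontier} shows that nothing is gained outside our range of $\kappa$.

The two oracles of \cite{gpe} minimize over $\F$ either a linear function of finitely many values $f(a,w_l)$, or their squared distance to a target vector, subject to linear constraints on these values. We call them the \emph{GPE oracles}.

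\begin{theorem}[Limit of the GPE oracles]\label{thm:oracle}
Let $p>1$ and $M\ge T\ge T_p$. Consider a learner whose only access to $\F$ is through at most $M$ calls to the GPE oracles, each with at most $M$ constraints. It may use unlimited computation and evaluate the returned policies everywhere. There are a class with $c=1$, exact oracles for it, and a distribution such that
\[
E[\Reg_T]\ge c_p\frac{T^{p/(p+1)}}{\log^2M}-1 .
\]
If $p\ge\sqrt2$, the class can be taken convex.
\end{theorem}

This exponent is attained. Take $\kappa=p/(p+1)$ and delete $\G_2$ from Algorithm~\ref{alg}. Only unconstrained linear calls remain, and the proof of part~2 of Theorem~\ref{thm:main} is unchanged. Taking $\epsilon=1/T$ there bounds the mean by $\tO(T^{p/(p+1)})$.

\section{An example of a policy class}

Policies with H\"older smoothness $\alpha$ on $[0,1]^d$ have entropy exponent $p=d/\alpha$ \cite[Theorem 2.7.1]{vw}. Theorem~\ref{thm:main} gives expected regret $\tO(\sqrt T)$ as soon as $\alpha\ge d/2$, whereas the bound for GPE needs $\alpha>d$. The nonconvexity of the linked oracle need not make it intractable.

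\begin{proposition}\label{prop:holder}
Let $K=2$ and $0<\alpha\le1$. Let $\F$ consist of all policies with $|f(2,w)-f(2,w')|\le\|w-w'\|^\alpha$. Round $t$ of Algorithm~\ref{alg} can be carried out in a number of real operations polynomial in $t$.
\end{proposition}

\section{Conclusion}

For non-integrable entropy, the optimal mean and the optimal quantiles of the regret cannot be attained together. They lie on a curve, all of which is attained by an oracle-efficient algorithm.

Several points remain open. For $p>2$, our tail bounds do not match for some polynomially small values of $\epsilon$ above $\rho_T$. Theorem~\ref{thm:oracle} does not cover convex classes with $1<p<\sqrt2$. The algorithm must know $c$ and $p$. We have not optimized the logarithmic factors or the dependence on $K$, and we claim no improvement over \cite{gpe} for $p<1$.

\appendix

\section{Properties of the links}

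\begin{proof}[Proof of Lemma~\ref{lem:link}]
The function $F(\vartheta,y)=\sum_a\vartheta y_a/(\vartheta+y_a)=\vartheta\|v\|_1$ increases from $0$ to $1$ in $\vartheta$. Its derivatives are $\partial_\vartheta F=\|v\|_2^2>0$ and $\partial_{y_a}F=(1-v_a)^2$. The substitution $s=F(\vartheta,y)$ gives
\[
\int_0^1\Phi_s(y)_a\,ds=\int_0^\infty\frac{y_a^2}{(\vartheta+y_a)^2}\,d\vartheta=y_a.
\]
Now fix $s$ and move $y$ along a segment of the simplex, so that $\sum_a\dot y_a=0$. By the implicit function theorem,
\[
\dot\vartheta\,\|v\|_2^2=-\sum_a(1-v_a)^2\dot y_a=\sum_av_a(2-v_a)\dot y_a,\qquad\text{so}\qquad|\dot\vartheta|\,\|v\|_2\le2\|\dot y\|_2.
\]
Since $\vartheta\dot v_a=(1-v_a)^2\dot y_a-v_a(1-v_a)\dot\vartheta$, we get $\vartheta\|\dot v\|_2\le3\|\dot y\|_2$. Also $\vartheta\|v\|_2\ge s/\sqrt K$. The speed of $\sqrt{\Phi_s(y)}=v/\|v\|_2$ is thus at most $\|\dot v\|_2/\|v\|_2\le3\sqrt K\|\dot y\|_2/s\le3K\|\dot y\|_\infty/s$.
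\end{proof}

\section{Maximal inequalities}

We use two standard bounds, each valid with probability at least $1-e^{-x}$. If $X_i\in[0,b]$ is adapted to a filtration $(F_i)$, then
\begin{equation}\label{eq:chernoff}
\sum_iX_i\le2\sum_iE[X_i\mid F_{i-1}]+bx .
\end{equation}
If the $X_i$ are independent and bounded, and $\lambda>0$, then (compare \cite{bt})
\begin{equation}\label{eq:selfnorm}
\sum_i(X_i-EX_i)\le\frac\lambda2\sum_i(X_i^2+EX_i^2)+\frac x\lambda .
\end{equation}
Both follow from Markov's inequality, using $e^y\le1+2y$ on $[0,1]$ and $e^{y-y^2/2}\le1+y+y^2/2$ on $\mathbb R$.

Fix $x\ge1$ and an epoch $m$, and condition on $S$ and the earlier epochs. We omit the index $m$ where possible. Put
\[
e_m=72K(m+1)xB_m,\quad\bar\V_k(h)=\frac1k\sum_{i\le k}\langle h,r\rangle(W_i),\quad Z(h)=\sum_{i\le n}\frac{Y_ih(A_i,W_i)}{g_i(A_i,W_i)}-n\bar\V_n(h).
\]
Note that $K\mu n=B/2$, $1/\mu\le2KB$ and $\sqrt{nx}\le xB$.

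\begin{lemma}\label{lem:max}
With probability at least $1-6ne^{-x}$, for all $h\in\G$ and $k\le n$,
\begin{align}
k|\bar\V_k(h)-\V(h)|&\le\tfrac12\Lambda(h)+e_m,\label{eq:ctx}\\
Z(h)&\le\mu(U+\widehat U)(h)+\tfrac12\Lambda(h)+e_m.\label{eq:is}
\end{align}
In particular, $\underline\V_m(h)\le\V(h)+2e_m/n$.
\end{lemma}

\begin{proof}
\emph{Setting up the chains.} We treat $\G_q$ for $q=1,2$. Let $(D,\alpha)=(c,B^{-1/p})$ if $q=1$, and $(D,\alpha)=(c(3K/S)^p,\,1\wedge\rho_n/S)$ if $q=2$. By Assumption~\ref{as} and Lemma~\ref{lem:link}, the functions $h^{1/q}$, $h\in\G_q$, have entropy at most $Du^{-p}$ on the contexts of the epoch. Since $1/n\le\alpha\le1$, the integer $J$ with $\alpha/2\le2^{-J}<\alpha$ lies in $[1,m+1]$.

Put $\Xi=D(2/\alpha)^{(p-q)_+}$, so that $D2^{j(p-q)}\le\Xi$ for $1\le j\le J$. We claim that $\alpha\le\omega$ and $\Xi/B\le c(6K)^p\omega$.
\begin{itemize}
\item For $q=1$, use $B=\alpha^{-p}$.
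\item For $q=2$ and $S\ge\rho_n$, use $B\ge\rho_n^{-p}\alpha^\beta$ and $p-\beta-(p-2)_+=1$.
\item For $q=2$ and $S<\rho_n$, use $\alpha=1$ and $B\ge\rho_n^{-p}$.
\end{itemize}
Consequently
\begin{equation}\label{eq:pen}
8Kn\alpha+64KJ^2\Xi/\mu\le\Lambda/2 .
\end{equation}

For $1\le j\le J$, let $\varphi_j$ approximate $h^{1/q}$ in a $2^{-j}$-net. Put $h_j=(\varphi_j-2^{-j})_+^q$ and $h_0=0$. On the sample, $0\le h^{1/q}-h_j^{1/q}\le2^{1-j}$. The increments $z_j=h_j-h_{j-1}$ therefore satisfy
\[
|z_j|\le8\cdot2^{-j},\qquad z_j^2\le64\cdot2^{-qj}h,\qquad0\le h-h_J\le4\alpha .
\]
The middle bound uses $|z_j|\le h\wedge2^{2-j}$ if $q=1$, and $|z_j|\le2\sqrt h\,2^{2-j}$ if $q=2$. As $h$ varies, $z_j$ takes at most $\exp(2D2^{jp})$ values.

\emph{Proof of \eqref{eq:ctx}.} Symmetrize and decompose $h$ along its chain. The expected maximum of $N$ Rademacher sums with at most $n$ coefficients, each bounded by $b$, is at most $b\sqrt{2n\log N}$. So the expected supremum over $\G_q$ of the left side of \eqref{eq:ctx} is at most
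\[
8Kn\alpha+2\sum_{j\le J}8K2^{-j}\sqrt{6nD2^{jp}}\le8Kn\alpha+40KJ\sqrt{n\Xi}\le8Kn\alpha+\frac{20KJ^2\Xi}\mu+10B.
\]
By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{nx}$ with probability at most $e^{-x}$. Now use \eqref{eq:pen}.

\emph{Proof of \eqref{eq:is}.} Condition also on all contexts of the epoch. The $g_i$ are then fixed, and the pairs $(A_i,Y_i)$ are independent. Apply \eqref{eq:selfnorm} to every possible $z_j$ with $\lambda=\mu2^{qj}/(32J)$. With probability at least $1-Je^{-x}$, for all $h$ and $j$,
\[
Z(z_j)\le\frac\lambda2(U+\widehat U)(z_j^2)+\frac{2D2^{jp}+x}\lambda\le\frac\mu J(U+\widehat U)(h)+\frac{32J}\mu(2\Xi+2^{-j}x).
\]
By \eqref{eq:chernoff}, with probability at least $1-e^{-x}$, for all $h$,
\[
Z(h-h_J)\le4\alpha\sum_i\frac1{g_i(A_i,W_i)}\le8Kn\alpha+\frac{4x}\mu .
\]
Add these bounds, and use \eqref{eq:pen} and $36Jx/\mu\le e_m$. The failure probability for each $q$ is at most $(n+J+1)e^{-x}\le3ne^{-x}$.
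\end{proof}

\section{Regret analysis of the algorithm}\label{app:regret}

\begin{lemma}\label{lem:comp}
Fix $S$, $h\in\G$, $T\ge1$ and $x\ge1$. With probability at least $1-22Te^{-x}$,
\[
\Reg_T(h)\le25+\sum_{m=1}^{\lfloor\log_2T\rfloor}\min\{25\cdot2^m,E_m\},\qquad E_m=8(m+1)\sum_{m'=m-1}^m(\Lambda_{m'}(h)+e_{m'}).
\]
\end{lemma}

\begin{proof}
Let epoch $m$ have $k\le n=2^m$ rounds up to time $T$. Define
\[
G_m=\sum_{i\le k}(\V(h)-Y_i),\qquad\Gamma_m=24\mu_m\sum_{i\le k}I_i(h,g_i)\in[0,24n].
\]

\emph{Reversing time.} Condition on the earlier epochs. Let $\mathcal E_i$ be generated by the multiset $\{W_1,\dots,W_i\}$ and by $W_{i+1},\dots,W_k$, so that $\mathcal E_k\subset\dots\subset\mathcal E_0$. By the symmetry in Lemma~\ref{lem:search}, $g_i$ is $\mathcal E_i$-measurable. For bounded $\psi$, the variable $\psi(g_i,W_i)$ is thus $\mathcal E_{i-1}$-measurable, and its mean given $\mathcal E_i$ is $i^{-1}\sum_{l\le i}\psi(g_i,W_l)$.

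Apply \eqref{eq:chernoff} along this filtration to $\mu_m\sum_ah(a,W_i)/g_i(a,W_i)\in[0,1]$. Apply Azuma's inequality along it to $\langle g_i,r\rangle(W_i)$, and in forward time to $Y_i-\langle g_i,r\rangle(W_i)$. With probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:rev}
\sum_{i\le k}Y_i\ge\sum_{i\le k}\bar\V_i(g_i)-2\sqrt{nx},\qquad\text{and, if $k=n$,}\qquad6\mu_mU_m(h)\le\tfrac12\Gamma_m+6x .
\end{equation}

\emph{Pessimism at the comparator.} Condition on the contexts of the epoch and use \eqref{eq:selfnorm} and \eqref{eq:chernoff}. With probability at least $1-2e^{-x}$,
\[
-Z(h)\le\mu(U+\widehat U)(h)+x/\mu,\qquad\mu\widehat U(h)\le2\mu U(h)+x/\mu .
\]
Together with \eqref{eq:ctx} and \eqref{eq:rev}, these bounds give, for a complete epoch,
\begin{equation}\label{eq:pess}
n(\V(h)-\underline\V_m(h))\le6\mu U(h)+\tfrac32\Lambda_m(h)+e_m+3x/\mu\le\tfrac12\Gamma_m+\tfrac32\Lambda_m(h)+2e_m .
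\end{equation}
All these events and those of Lemma~\ref{lem:max} hold in all epochs up to time $T$, except with probability at most $\sum_m11\cdot2^me^{-x}\le22Te^{-x}$.

\emph{Telescoping.} Let $m\ge1$. We have $\bar\V_i(g_i)\ge\int\bar\V_i\,dQ_i-K\mu_m$. Use Lemma~\ref{lem:max} in epochs $m$ and $m-1$, and then \eqref{eq:design}:
\begin{align*}
\bar\V_i(g_i)&\ge L_i(Q_i)-K\mu_m-\frac{e_m}i-\frac{4e_{m-1}}n\\
&\ge\underline\V_{m-1}(h)+24\mu_mI_i(h,g_i)-146K\mu_m-\frac{\Lambda_m(h)+e_m}i-\frac{4e_{m-1}}n .
\end{align*}
Sum over $i\le k$, noting that $\sum_i1/i\le m+1$. Insert \eqref{eq:rev}, and insert \eqref{eq:pess} for epoch $m-1$, whose length is $n/2\ge k/2$. This yields
\[
G_m+\Gamma_m\le\Gamma_{m-1}+3\Lambda_{m-1}(h)+8e_{m-1}+(m+1)(\Lambda_m(h)+e_m)+73B_m+2\sqrt{nx}\le\Gamma_{m-1}+E_m .
\]
We also have $G_m+\Gamma_m\le25\cdot2^m$ for every $m\ge0$. As all $\Gamma_m$ are nonnegative, $E_m$ may be replaced by $\min\{25\cdot2^m,E_m\}$, and summing over $m$ proves the claim.
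\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $C$ denotes quantities of the form $C_pcK^{p+2}$.

\emph{Part 1.} Apply Lemma~\ref{lem:comp} with $h=\Phi_S\circ f^*$ and $x=\log(22T^2)$. Let $2\le n=2^m\le T$. If $S\ge\rho_{n/2}$, the definition of $\omega$ and \eqref{eq:b} give $E_m\le CT^\kappa\log^3(2T)/S$. Otherwise $n\le n\rho_{n/2}/S\le2T^\kappa/S$. The failure event contributes at most $1$ to the mean, so
\[
E[\Reg_T(\Phi_S\circ f^*)\mid S]\le\min\{T,\ CT^\kappa\log^4(2T)/S\}.
\]
Integrating over $S$ costs a factor of at most $1+\log T$. By Lemma~\ref{lem:link}, $E\,\V(\Phi_S\circ f^*)=\V(f^*)$, so the integral of the left side is $E[\Reg_T]$.

\emph{Part 2.} Apply Lemma~\ref{lem:comp} for each $T$ with $h=f^*\in\G_1$ and $x=\log(44T^2(T+1)/\epsilon)$. With probability at least $1-\epsilon$, its conclusion holds for all $T$ and $S\ge\epsilon/2$. Then $n^\kappa\le B_m\le T^\kappa+2b_T(\epsilon)$ whenever $n=2^m\le T$. The lower bound gives $\Lambda_m(f^*)\le CT^{1-\kappa/p}\log^2(2T)$, and the upper bound controls $e_m$. Sum over $m$ and use $\kappa\le1-\kappa/p$.
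\end{proof}

\section{Results on the exploration policy search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Sort $W_1,\dots,W_i$ lexicographically. What follows is deterministic, which gives the symmetry. Omit the indices $i$ and $m$.

On each $\G_q$, the map $h\mapsto L(h)+24\mu I(h,g_Q)$ is affine in the values of $h$ at observed contexts. Adding a constant to all costs does not change a minimizer, so signs do not matter. Two oracle calls thus maximize this map over $\G$ to within $K\mu$, and the same holds for $L$.

Start from the point mass at such an approximate maximizer of $L$. Given $Q$, compute an approximate maximizer $h$ of the map above. If its value is at most $L(Q)+144K\mu$, stop: \eqref{eq:design} holds. Otherwise replace $Q$ by $Q'=(1-\frac\mu2)Q+\frac\mu2\delta_h$.

To count the steps, let $\Psi(Q)=L(Q)+\frac{96\mu}i\sum_{l\le i}\sum_a\log g_Q(a,W_l)$. The ratio $y=g_{\delta_h}/g_Q$ satisfies $h/(2g_Q)\le y\le1/\mu$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
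\[
\log\frac{g_{Q'}}{g_Q}\ge\frac\mu2(y-1)-\frac{\mu^2}4(y^2+1)\ge\frac\mu2\Big(\frac y2-\frac54\Big).
\]
Therefore
\[
\Psi(Q')-\Psi(Q)\ge\tfrac\mu2\big[L(h)-L(Q)+24\mu I(h,g_Q)-120K\mu\big]\ge12K\mu^2 .
\]
The total increase of $\Psi$ is at most $K\mu+96K\mu\log(1/\mu)$. So there are at most $9\mu^{-1}\log(1/\mu)$ steps, and $1/\mu\le2K\sqrt t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
An oracle call minimizes $\sum_l\psi_l(z_l)$ over $z_l=f(2,w_l)\in[0,1]$ subject to $|z_l-z_{l'}|\le d_{ll'}=\|w_l-w_{l'}\|^\alpha$. Restrict $z_l$ to multiples of $1/N$, and relax $d_{ll'}$ to $\lceil Nd_{ll'}\rceil/N$.

As in \cite{ishikawa}, encode $z_l$ by the indicators of $z_l\ge j/N$. The objective is affine in these indicators, and each constraint is an implication between two of them. This is a minimum weight closure problem, which is solved by one minimum cut \cite{picard}.

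Rounding any feasible $z$ down gives a feasible grid point. Conversely, a feasible grid point $z$ defines a member of $\F$ through $f(2,w)=1\wedge\min_l(z_l+\|w-w_l\|^\alpha)$, and $|f(2,w_l)-z_l|\le1/N$. The costs and the inverse tolerance are polynomial in $t$. By Lemma~\ref{lem:link}, $N=\mathrm{poly}(t)/S$ therefore suffices. Evaluating $\Phi_S$ amounts to solving a quadratic equation.

Finally, the penalty on $\G_2$ in $L_i$ is at least $\rho_n/S$, and all other terms are polynomial in $t$. When $S$ is below a suitable inverse polynomial in $t$, the maximum is thus attained on $\G_1$ and the call for $\G_2$ can be skipped.
\end{proof}

\section{Proof of the trade-off lower bound}\label{app:frontier}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Let $\theta=R^{-1/p}\wedge(\epsilon\vee R/T)$. The claimed bound is $R'=(T/R)\theta^{1-p}$. For large $T$ we have $96\theta\le1$ and $R'\ge T^{p/(p+1)}\ge R\vee\sqrt{T\log T}$.

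\emph{The instances.} We choose below a gap $\gamma\le1/8$ and an integer $k$ with $\gamma^2k=O(\theta^{-p})$. Let $N=\lceil T^3e^{18\gamma^2k}\rceil$. The context is uniform on $2^N$ points, labelled by $\sigma\in\{\pm1\}^N$. Policy $f_0$ always plays action~1, and $f_j(2,\sigma)=96\theta\,\mathbf1\{\sigma_j=1\}$ for $j\in[N]$. The entropy vanishes at scales $u\ge96\theta$. At smaller scales it is at most $\log(N+1)=O(\theta^{-p})$, because $\theta^{-p}\ge R\ge\sqrt T$. So Assumption~\ref{as} holds with $c=C_p$.

Rewards are Bernoulli, and action~1 has mean $1/2$. Action~2 has mean $\bar y=1/2-\gamma$ under $P_0$ and $\bar y+2\gamma\sigma_j$ under $P_j$. The optimal value is $1/2$ under $P_0$ and at least $1/2+48\theta\gamma$ under $P_j$. Put $\bar P=N^{-1}\sum_jP_j$, and let $H$ be the event that action~2 is played at least $k$ times. By Azuma's inequality, $\xi=\sum_{t\le T}(Y_t-r(A_t,W_t))$ satisfies $|\xi|\le R'$ with probability at least $1-2T^{-2}$ in each instance.

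\emph{Indistinguishability.} Truncate the learner by making it play action~1 after its $k$-th use of action~2. This does not affect $H$. For the truncated learner, the likelihood ratio of $P_j$ to $P_0$ after $t$ rounds is
\[
\mathcal L_{j,t}=\prod_{\tau\le t}\big(1+\mathbf1\{A_\tau=2\}\sigma_{\tau,j}\zeta_\tau\big),\qquad\zeta_\tau=\frac{2\gamma(Y_\tau-\bar y)}{\bar y(1-\bar y)} .
\]
Under $P_0$, given the past, the context and $A_\tau=2$, the variable $\zeta_\tau$ is centered with variance $v\le18\gamma^2<1$. Dividing $\mathcal L_{j,t}^2$ by $1+v$ for each use of action~2 gives a martingale, so $E_0\mathcal L_{j,t}^2\le e^{vk}$. The $t$-th increment of the martingale $N^{-1}\sum_j\mathcal L_{j,t}$ has second moment at most
\[
vE_0\Big(\frac1N\sum_j\mathcal L_{j,t-1}\sigma_{t,j}\Big)^2=\frac v{N^2}\sum_jE_0\mathcal L_{j,t-1}^2\le T^{-3}.
\]
Here we dropped the indicator and used that the signs are fresh and independent. The laws of the truncated run under $\bar P$ and $P_0$ thus have $\chi^2$-divergence at most $T^{-2}$, and total variation distance at most $1/T$.

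\emph{Case 1: $\theta=R^{-1/p}$.} Then $R'=\theta T$. Take $\gamma=1/8$ and $k=\lceil32R\rceil$. Since $R\ge E_0[\Reg_T]\ge\gamma kP_0(H)$, we have $P_0(H)\le1/4$. Hence $P_j(H^c)\ge3/4-1/T$ for some $j$. Under $P_j$, on $H^c$,
\[
\Reg_T\ge48\theta\gamma T-32R\gamma-|\xi|=6R'-4R-|\xi| .
\]
So $\Reg_T\ge R'$ with probability at least $1/2$.

\emph{Case 2: $\theta=\epsilon\vee R/T<R^{-1/p}$.} Take $\gamma=R/(8\theta T)$ and $k=\lceil\theta^{-p}/\gamma^2\rceil$. Call $\sum_t(Y_t-1/2)$ the gain. The learner's expected gain under $\bar P$ is at least $48\theta\gamma T-R=5R$. The truncated learner's expected gain is nonpositive under $P_0$, hence at most $1$ under $\bar P$. Truncation lowers the expected gain by at most $\gamma T\bar P(H)$. Therefore $\bar P(H)\ge4R/(\gamma T)=32\theta$, and $P_0(H)\ge31\theta$.

Under $P_0$, on $H$, we have $\Reg_T\ge\gamma k-|\xi|\ge8R'-|\xi|$. So $\Reg_T\ge R'$ with probability at least $31\theta-2T^{-2}\ge\epsilon$.
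\end{proof}

\paragraph{The ends of the curve.} Expected regret of order $\sqrt T$ is unavoidable already with two constant policies. For $p\ge2$, apply Case~2 with $R=T^{1-1/p}$ and $\epsilon\le R/T$. Then $k>T$ and $H$ is empty, a contradiction. So no learner has expected regret at most $T^{1-1/p}$ on that class.

At the other end, apply Case~1 with $R=T^{p/(p+1)}$ to an arbitrary learner. Either $P_0(H)\le1/4$ and the argument goes through, or $\Reg_T\ge4R-|\xi|$ with probability at least $1/4$ under $P_0$. So every learner has regret at least $T^{p/(p+1)}$ with probability at least $1/5$ in some instance.

\section{Proof of the oracle lower bound}

We hide one good policy behind a fixed set of decoys. Put
\[
\delta=T^{-1/(p+1)},\qquad m=\lceil2\delta T\rceil\le3\delta^{-p},\qquad\ell=2\log M .
\]
Let $\mathcal N$ be the set of product laws on $\{0,1\}^T$ whose means equal $\delta/4$, except for fewer than $m$ means that lie in $\{0,\delta\}$. Then $|\mathcal N|\le(2T+1)^m$. A \emph{query region} is a subset of $[0,1]^T$ defined by at most $M$ linear inequalities and at most one strict upper bound on a convex quadratic without cross terms, possibly linear. A set $\cP$ is \emph{heavy} if $\nu(\cP)\ge e^{-\ell}$ for some $\nu\in\mathcal N$.

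\begin{lemma}\label{lem:decoy}
Let $T\ge T_p$. There is a finite set $\D\subset[0,1]^T$ that meets every heavy query region and has supremum norm entropy at most $(C_p\ell^2/u)^p$ for all $u\le1$. If $p\ge\sqrt2$, there is a compact convex set $\D\subset[0,1]^T$ with the same entropy bound that meets every heavy convex set.
\end{lemma}

\begin{proof}
Let $\cP$ be convex with $\nu(\cP)\ge e^{-\ell}$. The conditional mean $\bar z=E_\nu[z\mid\cP]$ lies in $\cP$. Put $y=\bar z-E_\nu z$. The relative entropy of $\nu(\cdot\mid\cP)$ from $\nu$ is at most $\ell$. As $\nu$ is a product, it dominates the sum of the marginal relative entropies. The Bernoulli inequality $\mathrm{kl}(a,b)\ge(a-b)^2/(2(a\vee b))$ then gives
\begin{equation}\label{eq:kl}
\sum_w\frac{y_w^2}{\delta+|y_w|}\le2\ell .
\end{equation}

\emph{The finite set.} By \eqref{eq:kl}, $\sum_w(\bar z_w-2\delta)_+\le\sum_{w:y_w\ge\delta}y_w\le4\ell$. Let $k=\lceil1/\delta\rceil$ and $b=(4+\ell)\delta$. Call $z$ \emph{flat} if $\sum_w(z_w-b)_+\le8\ell$.

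The average of $k$ independent draws from $\nu(\cdot\mid\cP)$ lies in $\cP$. By \eqref{eq:chernoff}, with probability at least $1/2$ its $w$-th coordinate is at most $2\bar z_w+\delta\ell$ for every $w$, and it is then flat. Hence the average of $k$ independent draws from $\nu$ is a flat point of $\cP$ with probability at least $e^{-k\ell}/2$.

All these points lie in a grid of size $(k+1)^T$ that contains $\{0,1\}^T$. In the coordinates $(z_w,z_w^2)_w$, a query region is an intersection of at most $M+1$ halfspaces of $\mathbb R^{2T}$. By Sauer's lemma, query regions have at most $((k+1)^T+1)^{(2T+1)(M+1)}\le e^{M^4}$ traces on the grid.

Draw $\lceil4M^4e^{k\ell}\rceil$ independent averages and keep the flat ones. Each trace of $\nu$-measure at least $e^{-\ell}$ is missed with probability at most $e^{-2M^4}$, so some outcome meets them all. Let $\D$ be the union of such outcomes over $\nu\in\mathcal N$. Then $\log|\D|=O(\ell\delta^{-p})$, which gives the entropy bound for $u\le2b$.

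For $u>2b$, round each $(z_w-b)_+$ down to a multiple of $u/2$. This approximates $z$ to within $u$. By flatness it produces at most $(T+1)^{16\ell/u}$ vectors, which gives the bound in this range too.

\emph{The convex set.} Let $\D$ consist of the points $\frac\delta4\mathbf1+x+y$ of $[0,1]^T$ with $\|x\|_\infty\le\delta$, $\|x\|_1\le m\delta$ and $y$ satisfying \eqref{eq:kl}. This set is compact and convex, and it contains every $\bar z$ above. For $z\in\D$, the number of coordinates with $|z_w-\delta/4|>u$ is at most
\[
T\wedge\Big(\frac{2m\delta}u\mathbf1\{u<2\delta\}+\frac{8\ell\delta}{u^2}+\frac{4\ell}u\Big)\le C_p\ell u^{-p}.
\]
Here we used $T\wedge\delta u^{-2}\le u^{-p}$. This is clear if $p\ge2$ or $u\le T^{-1/p}$. Otherwise $\delta u^{p-2}\le T^{(2-p)/p-1/(p+1)}\le1$, because $p^2\ge2$.

Round these coordinates to multiples of $u$ and set the others to $\delta/4$. This gives entropy at most $C_p\ell^2u^{-p}$ for $u\ge T^{-2}$. For $u<T^{-2}$, the whole cube has entropy at most $T\log(1+1/u)\le1/u$.
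\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{A random instance.} Contexts are uniform on $T$ points, identified with $[T]$. Draw independent variables $X_w\sim\mathrm{Bernoulli}(1/4)$ and $X_w'\sim\mathrm{Bernoulli}(\delta)$, and put $z^*_w=X_wX'_w$. Action~1 pays a $\mathrm{Bernoulli}(1/2)$ reward, and action~2 pays $X_w$ at context $w$.

Let $f_z(2,w)=\eta z_w$, with action~1 played off the support. The class consists of the $f_z$ with $z\in\mathcal Z$. Here $\mathcal Z=\D\cup\{z^*\}$ in the finite case, and $\mathcal Z$ is the convex hull of this set in the convex case. Adding one point or one mixing weight, and moving the centers into $\mathcal Z$, only changes the constant in Lemma~\ref{lem:decoy}. So $\eta=c_p/\ell^2$ gives Assumption~\ref{as} with $c=1$.

We have $E\,\V(f_{z^*})=1/2+\eta\delta/8$. It suffices to show that the gain $\sum_t(Y_t-1/2)$ has mean at most $1$, since some instance then has expected regret at least $\eta\delta T/8-1$.

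\emph{The oracles.} The \emph{default answer} to a call is an optimal solution over $\D$ chosen by a fixed rule, or ``infeasible'' if $\D$ has no feasible point. The true oracle gives the default answer whenever it is correct for $\mathcal Z$. Otherwise it gives an exact answer determined by the call and by $z^*$.

A \emph{probe} is the first use of action~2 at a context. In the \emph{ideal game}, calls made before the $m$-th probe receive default answers, and later calls receive true answers.

Before the $m$-th probe of the ideal game, the conditional law of $z^*$ given the learner's history belongs to $\mathcal N$. Consider a call made then. Let $\cP$ be the set of feasible points of the cube that are strictly better than every feasible point of $\D$. This is a query region disjoint from $\D$, and the default answer is wrong only if $\mathcal Z$ meets $\cP$. In the finite case this means $z^*\in\cP$. In the convex case it means
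\[
z^*\in\{(1+\lambda)z-\lambda z':\lambda\ge0,\ z\in\cP,\ z'\in\D\},
\]
a convex set that is disjoint from $\D$ because $\D$ is convex. By Lemma~\ref{lem:decoy}, the set in question is not heavy. The two games can therefore be coupled to agree except with probability $Me^{-\ell}\le1/T$, and their expected gains differ by at most $1$.

\emph{The gain in the ideal game.} After a probe at $w$, the context $w$ returns at most once in expectation, independently of the history and of $(X,X')$. Each return adds at most $X_w/2$ to the expected gain. So the expected gain is at most
\[
E\sum_{\text{probed }w}\big(\tfrac32X_w-\tfrac12\big).
\]
Let $H$ be the event that at least $m$ probes are made. Each of the first $m$ probes has conditional mean $-1/8$, so together they contribute at most $-mP(H)/8$.

For later probes, condition also on $z^*$. If $z_w^*=0$, then $X_w$ has conditional mean at most $1/4$, and the term has negative mean. If $z^*_w=1$, the term equals $1$. At the time of the $m$-th probe, the conditional expected number of unprobed contexts with $z_w^*=1$ is at most $\delta T/4$. The expected gain in the ideal game is thus at most $P(H)(\delta T/4-m/8)\le0$.
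\end{proof}

\end{document}
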